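# SHARP HÖLDER EXPONENTS FOR EMBEDDINGS OF EPIGRAPHICAL SETS INTO HILBERT AND LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^d$, $d\ge2$, be a closed convex pointed cone. We study Lipschitz maps $\Phi$ from families of $K$-bounded convex sets into a Hilbert space such that $\|\Phi(A)-\Phi(B)\|\ge c\,h(A,B)^\theta$, where $h$ is the Hausdorff distance. For the sets $M+K$, with $M$ a compact convex subset of the unit ball, the least possible $\theta$ is $(d+3)/4$. It is attained by a convex order embedding, whereas affine maps require $(d+1)/2$. For sets lying within $R^{-\gamma}$, $\gamma>0$, of their truncation at every radius $R>1$, the least exponent is unchanged if $K$ is polyhedral. For the Lorentz cone we find the exact range of exponents, which has a transition at $\gamma=d-2$. Without a decay condition, if $K\neq\{0\}$, no ball of the space of epigraphical sets embeds uniformly into a reflexive space. We also treat $L_q$ spaces and scalarizations in set optimization.

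**Keywords.** Cotype; Epigraphical sets; Hölder embedding; Lorentz cone; Set optimization.

## 1. Introduction

This paper examines how far the embedding theorem of Durea and Stamate [6] can be improved by changing its target space. Extending Rådström's construction [11], they embed the family $\mathscr C_K(X)$ of closed convex $K$-bounded sets $A=A+K$ isometrically into an ordered normed space. This turns set optimization problems into vector problems and preserves convexity and Lipschitz continuity. In [6, Section 5] they point out that completeness and the Asplund property are not available for this space, which hinders a differential calculus. We ask what must be given up to obtain a Hilbert, $L_q$ or reflexive target when $X=\mathbb R^d$, $d\ge2$.

We measure the loss by the exponent $\theta$ in
$$c\,h(A,B)^\theta\le\|\Phi(A)-\Phi(B)\|\le C\,h(A,B).\tag{1.1}$$
The answer is governed by a feature recorded in [6, Remark 2.1]: a $K$-bounded set, such as the epigraph of $1/x$, need not be the sum of a bounded set and $K$. We therefore consider the classes $\mathscr E_K^\gamma$ of sets lying within $R^{-\gamma}$ of their truncation at every radius $R>1$. For $0<\gamma\le\infty$ and $1\le q<\infty$, put
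$$\theta_0=1+\frac{d-1}{2q},\qquad \theta_1=1+\frac{d-2}{2q}\Big(1+\frac1\gamma\Big).\tag{1.2}$$
Consider maps from $\mathscr E_K^\gamma$ into $L_q$ spaces, required to be increasing if $q<2$. We prove the following.

- If $K$ is polyhedral, or if $K$ is arbitrary and $\gamma>d-2$, then (1.1) can be achieved exactly when $\theta\ge\theta_0$.
- If $K$ is the Lorentz cone and $\gamma\le d-2$, then (1.1) can be achieved exactly when $\theta>\theta_1$. No cone is worse.

The maps we construct are convex order embeddings. For $q\ge2$, the lower bounds hold for arbitrary maps into any Banach space of cotype $q$. For $\gamma=0$ and $K\ne\{0\}$, even a uniform embedding into a reflexive space is impossible.

The closest earlier results known to us concern compact sets and particular distances. Vitale [12] compared $h$ with the $L_q$ distance between support functions, which gives (1.1) with $\theta=1+(d-1)/q$. We halve the loss $\theta-1$ and show that no affine map can do so. Aitokhuehi et al. [1] obtained the exponent $(d+1)/2$ for a mixed-volume distance, and proved it optimal within that family of distances. This is our $\theta_0$ for $q=1$, and their device of adding a fixed smooth body is close to our Lemma 3.1. Approximation of unbounded sets by truncations was studied qualitatively by Dörfler and Löhne [4]; see also [7]. A contrast between polytopes and balls is known for the metric entropy of convex functions [8]. Our lower bounds draw on the cap constructions of Dudley [5] and Bronshtein [3], on cotype as a nonlinear obstruction [10], and on a theorem of Kalton [9].

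Section 2 fixes the notation and passes from sets to Hölder convex functions. Section 3 constructs the embeddings. Section 4 has two subsections: the first proves the lower bounds, and the second applies the results to set optimization. The last section indicates what remains open.

## 2. Preliminaries

Throughout, $X=\mathbb R^d$ is Euclidean, $d\ge2$ and $m=d-1$. The closed unit balls of $X$ and $\mathbb R^m$ are $D$ and $D_m$. The cone $K$ is closed, convex and pointed, and may be $\{0\}$. Its negative polar
$$P=\{u\mid \langle u,k\rangle\le0\ \text{for all }k\in K\}$$
has nonempty interior. The Lorentz cone is $\{(p,z)\in\mathbb R^m\times\mathbb R\mid z\ge|p|\}$. The positive constants $c,C$ may change from line to line. They depend on the fixed data, but never on the sets or scales under consideration.

As in [6], $\mathscr C_K(X)$ carries the closed Minkowski operations $\oplus,\odot$ and the order $A\preceq B\iff B\subset A$. The excess is $e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, and $h(A,B)=\max\{e(A,B),e(B,A)\}$. The support function $\sigma_A$ of $A\in\mathscr C_K(X)$ is finite exactly on $P$. There it is additive and positively homogeneous in $A$. The dual formula for the distance to a convex set gives
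$$e(A,B)=\sup_{u\in P\cap D}\big(\sigma_A(u)-\sigma_B(u)\big).\tag{2.1}$$

**Definition 2.1.** For $0\le\gamma\le\infty$, the class $\mathscr E_K^\gamma$ consists of the sets $A\in\mathscr C_K(X)$ such that
$$A\subset(A\cap RD)+K+R^{-\gamma}D\qquad\text{for all }R>1,$$
where $R^{-\infty}=0$.

These classes decrease as $\gamma$ grows and are stable under convex combinations. The class $\mathscr E_K^\infty$ consists of the sets $M+K$ with $M\subset D$ nonempty, compact and convex. The class $\mathscr E^0_K$ lies between the balls of $\mathscr C_K(X)$ with center $K$ and radii $1/2$ and $2$. It contains every $A\in\mathscr C_K(X)$ with $0\in A\subset D+K$. For $K=\mathbb R^2_+$, a multiple of the epigraph of $1/x$, $x>0$, belongs to $\mathscr E_K^1$.

Let $\theta\ge1$. A map $\Phi$ from $\mathscr E^\gamma_K$ into a Banach space $Y$ is a *$\theta$-embedding* if it satisfies (1.1). It is *affine* if it preserves convex combinations. When $Y=L_q(\mu)$, it is *increasing* if $A\preceq B$ implies $\Phi(A)\le\Phi(B)$, and *convex* if
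$$\Phi(\lambda\odot A\oplus(1-\lambda)\odot B)\le\lambda\Phi(A)+(1-\lambda)\Phi(B),\qquad 0\le\lambda\le1.$$

From now on $s=\gamma/(1+\gamma)$, with $s=1$ for $\gamma=\infty$. For $\gamma>0$ and $\kappa=q(\theta-1)$, we have
$$\theta\ge\theta_0\iff\kappa\ge\frac m2,\qquad \theta>\theta_1\iff\kappa>\frac{m-1}{2s}.\tag{2.2}$$

**Lemma 2.1.** *Let $\gamma>0$ and $A\in\mathscr E_K^\gamma$. For $u,v\in P\cap\sqrt d\,D$, we have $|\sigma_A(u)|\le2\sqrt d$ and $|\sigma_A(u)-\sigma_A(v)|\le C|u-v|^s$.*

*Proof.* The first bound follows from $h(A,K)\le2$. It implies the second when $|u-v|\ge1$. On $P$ we have $\sigma_{A\cap RD}\le\sigma_A\le\sigma_{A\cap RD}+R^{-\gamma}|\cdot|$, so
$$|\sigma_A(u)-\sigma_A(v)|\le R|u-v|+\sqrt d\,R^{-\gamma}.$$
If $\gamma=\infty$, let $R\downarrow1$. Otherwise, for $0<|u-v|<1$, take $R=|u-v|^{s-1}$. □

**Lemma 2.2.** *The set $P\cap\operatorname{bd}[-1,1]^d$ is a finite union of images of injective affine maps $\iota:\Omega\to X$, where each $\Omega\subset\mathbb R^m$ is a compact convex set with $0\in\operatorname{int}\Omega$. If $K$ is polyhedral, one can take every $\Omega$ equal to $[-1,1]^m$.*

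*Proof.* Intersect $P$ with the facets of the cube and keep the intersections of dimension $m$. The discarded ones generate nowhere dense cones. Since $P=\operatorname{cl}\operatorname{int}P$, the closed cones generated by the remaining ones cover $P$. This proves the first claim.

If $K$ is polyhedral, the pieces are polytopes, which we triangulate. Given a point of a simplex, discard one of its positive barycentric coordinates and use the other $m$ as affine coordinates. A small coordinate box is then a relative neighborhood of the point inside the simplex. By compactness, finitely many such parallelepipeds cover the simplex. □

We call the maps $\iota$ *charts*. By (2.1) and homogeneity,
$$e(A,B)\le\max_\iota\,\sup_\Omega\,(\sigma_A\circ\iota-\sigma_B\circ\iota)_+\le\sqrt d\,e(A,B).\tag{2.3}$$

## 3. A Convex Order Embedding for Epigraphical Sets

Fix a compact convex set $\Omega\subset\mathbb R^m$ with $0\in\operatorname{int}\Omega$, and numbers $0<s\le1$ and $H>0$. Let $\mathcal H$ be the family of convex functions $f$ on $\Omega$ such that $|f|\le H$ and $|f(x)-f(y)|\le H|x-y|^s$.

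For a continuous convex function $b$ on $\Omega$, define
$$T_bf(p)=\max_{y\in\Omega}\big(\langle p,y\rangle-f(y)-b(y)\big),\qquad p\in\mathbb R^m.$$
This expression is continuous in $p$ and convex in $f$, and
$$T_bg-T_bf\le\max_\Omega(f-g).\tag{3.1}$$
For $b=|\cdot|^2$ it is a Moreau envelope of the conjugate of $f$; distances built from such envelopes appear in [2]. We shall choose functions $b$ adapted to the boundary of $\Omega$. Recall the approximate subdifferential
$$\partial_\eta b(x)=\{p\mid b(y)\ge b(x)+\langle p,y-x\rangle-\eta\ \text{ for all }y\in\Omega\}.$$

**Lemma 3.1.** *Let $f,g\in\mathcal H$, $f(x)-g(x)\ge2\eta>0$ and $p_0\in\partial f(x)$. Then $T_bg-T_bf\ge\eta$ on $p_0+\partial_\eta b(x)$.*

*Proof.* Every $p$ in this set belongs to $\partial_\eta(f+b)(x)$. Hence
$$T_bf(p)\le\langle p,x\rangle-f(x)-b(x)+\eta\le\langle p,x\rangle-g(x)-b(x)-\eta\le T_bg(p)-\eta.\qquad\square$$

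The subgradient $p_0$ may be large when $x$ is near the boundary. The next lemma compensates for this by enlarging $\partial_\eta b(x)$ in the normal direction.

**Lemma 3.2.** *Let $\kappa\ge m/2$. Suppose that $\kappa>(m-1)/(2s)$ or that $\Omega=[-1,1]^m$. Then there are countably many continuous convex functions $b_t$ on $\Omega$ and Borel measures $\mu_t$ on $\mathbb R^m$, with $\sum_t\mu_t(\mathbb R^m)<\infty$, having the following property. If $f,g\in\mathcal H$ and $\max_\Omega(f-g)=4\eta>0$, then for some $t$,*
$$\mu_t\{p\mid T_{b_t}g(p)-T_{b_t}f(p)\ge\eta\}\ge c\,\eta^\kappa.$$

*Proof.* Let $\rho$ be the gauge of $\Omega$, and let $f-g$ attain its maximum at $x^*$. Note that $\eta\le H/2$. Put $x=(1-c_1\eta^{1/s})x^*$, with $c_1>0$ a small constant. The Hölder condition gives
$$f(x)-g(x)\ge2\eta,\qquad 1-\rho(x)\ge c_1\eta^{1/s}.\tag{3.2}$$
Since $x$ is an interior point, we can choose $p_0\in\partial f(x)$. Then
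$$|\langle p_0,\xi\rangle|\le H|\xi|^s\qquad\text{whenever }x\pm\xi\in\Omega.\tag{3.3}$$

We shall also use an elementary inequality. If $a,r\ge0$ and $z\ge a+\langle\nu,y-x\rangle$, then
$$z_+^2\ge2(a+r)z-(a+r)^2\ge a^2+2(a+r)\langle\nu,y-x\rangle-r^2.\tag{3.4}$$

*Case 1: $\kappa>(m-1)/(2s)$.* For $t\in\{1,\frac12,\frac14,\dots\}$, define
$$b_t(y)=t^{s-1}|y|^2+t^{s-2}\big(\rho(y)-1+t\big)_+^2.$$
Let $\mu_t$ be uniformly distributed on $C_0t^{s-1}D_m$, with total mass $t^{s\kappa-(m-1)/2}$. The constant $C_0$ is fixed below. These masses are summable.

Choose $t$ with $t/2<1-\rho(x)\le t$, and put
$$a=\rho(x)-1+t\in[0,t/2),\qquad \lambda=\sqrt{\eta/(2t^s)}.$$
By (3.2), $\lambda\le C$. The set $\Omega$ contains $x+ctD_m$, so (3.3) gives $|p_0|\le Ct^{s-1}$.

Take $\nu$ on the boundary of the polar body of $\Omega$ with $\langle\nu,x\rangle=\rho(x)$. Then $\nu\in\partial\rho(x)$ and $c\le|\nu|\le C$. Apply (3.4) with $z=\rho(y)-1+t$ and $0\le r\le\lambda t$, together with
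$$|y|^2\ge|x|^2+2\langle x+\xi,y-x\rangle-|\xi|^2,\qquad|\xi|\le\lambda\sqrt t.$$
The total error is $t^{s-1}|\xi|^2+t^{s-2}r^2\le\eta$. Therefore $\partial_\eta b_t(x)$ contains
$$S=2t^{s-1}\Big(x+\frac at\,\nu+\lambda\big(\sqrt t\,D_m+[0,\nu]\big)\Big).$$
The bounds above give $p_0+S\subset C_0t^{s-1}D_m$ for a constant $C_0$ depending only on $\Omega,s,H$. The volume of $\sqrt t\,D_m+[0,\nu]$ is at least $ct^{(m-1)/2}$. Since $2\kappa\ge m$ and $\lambda\le C$,
$$\mu_t(p_0+S)\ge c\,t^{s\kappa}\lambda^m\ge c\,t^{s\kappa}\lambda^{2\kappa}\ge c\,\eta^\kappa.$$
Lemma 3.1 completes this case.

*Case 2: $\Omega=[-1,1]^m$.* Now $t=(t_1,\dots,t_m)$ ranges over $\{1,\frac12,\frac14,\dots\}^m$, and
$$b_t(y)=\sum_{i=1}^m t_i^{s-2}\big(|y_i|-1+t_i\big)_+^2.$$
Let $\mu_t$ be uniformly distributed on $\prod_i[-C_0t_i^{s-1},C_0t_i^{s-1}]$, with total mass $\prod_it_i^{s/2}$. The masses are again summable.

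Choose $t_i/2<1-|x_i|\le t_i$ and put $\lambda_i=\sqrt{\eta/(mt_i^s)}$. By (3.2), $\lambda_i\le C$. By (3.3), the $i$-th coordinate of $p_0$ has modulus at most $Ct_i^{s-1}$.

Apply (3.4) in each coordinate, with $0\le r\le\lambda_it_i$. It follows that $\partial_\eta b_t(x)$ contains a product $S$ of intervals, the $i$-th of which has length $2\lambda_it_i^{s-1}$ and lies in $[-Ct_i^{s-1},Ct_i^{s-1}]$. For a sufficiently large constant $C_0$,
$$\mu_t(p_0+S)\ge c\prod_it_i^{s/2}\lambda_i\ge c\,\eta^{m/2}\ge c\,\eta^\kappa.$$
Lemma 3.1 applies once more. □

**Theorem 3.1.** *Let $0<\gamma\le\infty$, $1\le q<\infty$ and $\theta\ge\theta_0$. Suppose that $\theta>\theta_1$ or that $K$ is polyhedral. Then there are a finite measure $\mu$ and a convex map $\Phi:\mathscr E_K^\gamma\to L_q(\mu)$ such that*
$$c\,e(A,B)^\theta\le\big\|(\Phi(B)-\Phi(A))_+\big\|_q\le C\,e(A,B)\qquad\text{for all }A,B\in\mathscr E^\gamma_K.\tag{3.5}$$
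*In particular, $\Phi$ is a $\theta$-embedding, and $A\preceq B$ if and only if $\Phi(A)\le\Phi(B)$.*

*Proof.* Take the charts of Lemma 2.2. By Lemma 2.1, on each chart the functions $\sigma_A\circ\iota$ lie in a fixed family $\mathcal H$. By (2.2), Lemma 3.2 applies with $\kappa=q(\theta-1)$.

Let $\mu$ be the disjoint sum of all the resulting measures. On the copy of $\mathbb R^m$ indexed by $(\iota,t)$, put
$$\Phi(A)=T_{b_t}(\sigma_A\circ\iota)-T_{b_t}0.$$
By (3.1), $\Phi(A)$ is bounded, so it belongs to $L_q(\mu)$. The map $\Phi$ is convex, because $T_bf$ is convex in $f$ and $\sigma_A$ is affine in $A$. The upper estimate in (3.5) follows from (3.1) and (2.3).

Suppose that $e(A,B)>0$. By (2.3), some chart satisfies $4\eta:=\max(\sigma_A\circ\iota-\sigma_B\circ\iota)\ge e(A,B)$. Lemma 3.2 gives
$$\|(\Phi(B)-\Phi(A))_+\|_q^q\ge c\,\eta^{q+\kappa}=c\,\eta^{q\theta}.$$
This proves (3.5). The last assertions follow by applying (3.5) to $(A,B)$ and $(B,A)$. □

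## 4. Lower Bounds and Applications

### 4.1. Optimality of the exponents

We call a map $\Phi:\mathscr E_K^\gamma\to Y$ *$q$-admissible* in either of two situations:

(a) $q\ge2$ and the Banach space $Y$ has Rademacher cotype $q$;

(b) $q\ge 1$, $Y=L_q(\mu)$ and $\Phi$ is increasing.

Recall that $L_q(\mu)$ has cotype $\max\{q,2\}$. The only property of $Y$ that we use is
$$\sum_{j=1}^N\|y_j\|^q\le C\max_{\pm}\Big\|\sum_{j=1}^N\pm y_j\Big\|^q.\tag{4.1}$$
In (a), this holds for all vectors by the definition of cotype. In (b), it holds for nonnegative vectors, since $\sum y_j^q\le(\sum y_j)^q$.

**Definition 4.1.** A *box with sides $\varepsilon_1,\dots,\varepsilon_N>0$* in $\mathscr E_K^\gamma$ is an increasing map $a\mapsto A_a$ from $Q=\prod_j[0,\varepsilon_j]$, ordered coordinatewise, into $\mathscr E_K^\gamma$ such that
$$\tfrac12\|a-a'\|_\infty\le h(A_a,A_{a'})\le\|a-a'\|_\infty .$$

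Allowing unequal sides will let us exclude the endpoint $\theta=\theta_1$.

**Lemma 4.1.** *If $\mathscr E_K^\gamma$ has a $q$-admissible $\theta$-embedding, then all its boxes satisfy $\sum_j\varepsilon_j^{q(\theta-1)}\le C$, with $C$ independent of the box. For this conclusion, the lower estimate in (1.1) is needed only for comparable sets.*

*Proof.* The map $G(a)=\Phi(A_a)$ is $L$-Lipschitz for $\|\cdot\|_\infty$, where $L$ is the Lipschitz constant of $\Phi$. Extend it to $\mathbb R^N$ by composing with the coordinatewise projection onto $Q$. Then convolve it with a smooth probability density supported in $[-\delta,\delta]^N$. The resulting map $G_\delta$ is smooth and $L$-Lipschitz, and $\|G_\delta-G\|\le L\delta$. In situation (b) it is increasing.

At every point, $\|\sum_j\pm\partial_jG_\delta\|\le L$ for all signs. Thus (4.1) gives
$$\sum_j\|\partial_jG_\delta\|^q\le CL^q.$$
Consider a segment in the $j$-th coordinate direction joining opposite facets of $Q$. Its endpoints correspond to comparable sets at distance at least $\varepsilon_j/2$. Hence the integral of $\|\partial_jG_\delta\|$ along it is at least $c\varepsilon_j^\theta-2L\delta$. By Fubini's theorem and Jensen's inequality, the mean of $\|\partial_jG_\delta\|^q$ over $Q$ is at least
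$$\big(c\varepsilon_j^{\theta-1}-2L\delta/\varepsilon_j\big)_+^q.$$
Sum over $j$ and let $\delta\downarrow0$. □

**Lemma 4.2.** *For every $K$ and $0<\varepsilon<1$, the class $\mathscr E_K^\infty$ contains a box with $N\ge c\varepsilon^{-m/2}$ sides, all equal to $\varepsilon$.*

*Proof.* We adapt the construction of [3, 5]. Since $\operatorname{int}P\ne\emptyset$, there are $N\ge c\varepsilon^{-m/2}$ unit vectors $u_j\in P$ at mutual distances at least $\sqrt{2\varepsilon}$. Thus $\langle u_i,u_j\rangle\le1-\varepsilon$ for $i\ne j$. Put
$$A_a=\operatorname{conv}\{0,(1-a_1)u_1,\dots,(1-a_N)u_N\}+K.$$
This map is increasing and $1$-Lipschitz. Moreover $\sigma_{A_a}(u_j)=1-a_j$, so it is an isometry by (2.1). □

For the Lorentz cone, perturbations at different scales can be placed independently in the unbounded part of a single set.

**Lemma 4.3.** *Let $K$ be the Lorentz cone and $0<\gamma<\infty$. There are $c,c_1>0$ such that, for every $n$, the class $\mathscr E_K^\gamma$ contains a box having, for each $k=1,\dots,n$, at least $c\,4^{k(m-1)/2}$ sides equal to $c_14^{-ks}$.*

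*Proof.* *Step 1: from functions to sets.* Let $f$ be convex on $D_m$, with
$$|f|\le\tfrac13,\qquad|f(x)-f(y)|\le\tfrac13|x-y|^s.\tag{4.2}$$
Let $A(f)$ be the epigraph of $f^*(p)=\max_{x\in D_m}(\langle p,x\rangle-f(x))$. The function $f^*$ is $1$-Lipschitz and $f^*(p)\ge|p|-\frac13$, so $A(f)\in\mathscr C_K(X)$. The cone $P$ is generated by $D_m\times\{-1\}$, and $\sigma_{A(f)}(x,-1)=f(x)$.

We claim that $A(f)\in\mathscr E_K^\gamma$. Given $R>1$, put $t=R^{-1/(1-s)}$, so that $t^{s-1}=R$ and $t^s=R^{-\gamma}$. For $x\in D_m$, take $y=(1-t)x$ and $p\in\partial f(y)$. As in (3.3), $|p|\le R/3$. Also $|f^*(p)|=|\langle p,y\rangle-f(y)|\le2R/3$. Hence $(p,f^*(p))\in A(f)\cap RD$, and
$$\langle p,x\rangle-f^*(p)=f(y)+t\langle p,x\rangle\ge f(x)-R^{-\gamma}.$$
By (2.1), the excess of $A(f)$ over $(A(f)\cap RD)+K$ is at most $R^{-\gamma}$. This proves the claim.

*Step 2: disjoint ellipsoids.* Put $w(x)=1-|x|^2$. For each $t=4^{-k}$, $1\le k\le n$, choose at least $ct^{-(m-1)/2}$ unit vectors $v\in\mathbb R^m$ at mutual distances at least $\sqrt t$. Define
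$$\|\xi\|_{t,v}^2=\frac{\langle\xi,v\rangle^2}{t^2}+\frac{|\xi|^2}{t},\qquad E_{t,v}=\Big\{x\ \Big|\ \|x-(1-t)v\|_{t,v}\le\tfrac14\Big\}.$$
If $x=(1-t)v+\xi\in E_{t,v}$, then $|\langle\xi,v\rangle|\le t/4$ and $|\xi|\le\sqrt t/4$. Since
$$w(x)=2t-t^2-2(1-t)\langle\xi,v\rangle-|\xi|^2$$
and $t\le1/4$, we obtain
$$t<w(x)<3t,\qquad|x-v|\le\sqrt t.\tag{4.3}$$
Thus the ellipsoids lie in the open unit ball, and those with different $t$ are disjoint. Those with the same $t$ are also disjoint, since their centers are at least $\frac34\sqrt t$ apart.

*Step 3: convex perturbations.* The Hessian of $f_0=-w^s$ is
$$\nabla^2f_0(x)[\xi,\xi]=2sw^{s-1}|\xi|^2+4s(1-s)w^{s-2}\langle x,\xi\rangle^2.$$
On $E_{t,v}$, (4.3) gives $\langle v,\xi\rangle^2\le2\langle x,\xi\rangle^2+2t|\xi|^2$. Since $0<s<1$, it follows that
$$\nabla^2f_0(x)[\xi,\xi]\ge c\,t^s\|\xi\|_{t,v}^2\qquad\text{for }x\in E_{t,v}.$$
The $C^2$ function
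$$\psi_{t,v}(x)=\big(1-16\|x-(1-t)v\|_{t,v}^2\big)_+^3$$
is supported in $E_{t,v}$ and has maximum $1$. It satisfies $|\nabla\psi_{t,v}|\le C/t$ and $|\nabla^2\psi_{t,v}[\xi,\xi]|\le C\|\xi\|_{t,v}^2$.

Consequently, if $c_1/c_0$ is a sufficiently small constant, all the functions
$$f_a=c_0f_0-\sum_{t,v}a_{t,v}\psi_{t,v},\qquad0\le a_{t,v}\le c_1t^s,$$
are convex on $D_m$. They satisfy $|f_a|\le2c_0$ and $|\nabla f_a(x)|\le Cc_0(1-|x|)^{s-1}$.

Given $x\neq y$ in $D_m$, let $r=\min\{1,|x-y|\}$. Integrating the gradient bound along the polygonal path $x,\ (1-r)x,\ (1-r)y,\ y$ gives $|f_a(x)-f_a(y)|\le Cc_0|x-y|^s$. Thus (4.2) holds for a small $c_0$ independent of $n$.

The map $a\mapsto A(f_a)$ is increasing. Since the supports are disjoint, $\|f_a-f_{a'}\|_\infty=\|a-a'\|_\infty$. Finally, (2.1) gives
$$h(A(f_a),A(f_{a'}))=\max_{x\in D_m}\frac{|f_a(x)-f_{a'}(x)|}{\sqrt{1+|x|^2}},$$
so this map is the required box. □

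**Theorem 4.1.** *Let $0<\gamma\le\infty$ and $1\le q<\infty$.*

*(i) For every $K$, a $q$-admissible $\theta$-embedding of $\mathscr E^\gamma_K$ satisfies $\theta\ge\theta_0$.*

*(ii) If $K$ is polyhedral or $\gamma>d-2$, such an embedding exists if and only if $\theta\ge\theta_0$.*

*(iii) If $K$ is the Lorentz cone and $\gamma\le d-2$, such an embedding exists if and only if $\theta>\theta_1$.*

*Proof.* Put $\kappa=q(\theta-1)$. Lemmas 4.1 and 4.2 give $\varepsilon^{\kappa-m/2}\le C$ for all $\varepsilon\in(0,1)$. This proves (i).

For the Lorentz cone and $\gamma<\infty$, Lemmas 4.1 and 4.3 give
$$\sum_{k=1}^n4^{k((m-1)/2-s\kappa)}\le C\qquad\text{for all }n.$$
Hence $\kappa>(m-1)/(2s)$, that is, $\theta>\theta_1$.

The existence statements follow from Theorem 3.1, because $\theta_0>\theta_1$ exactly when $\gamma>d-2$. □

**Example 4.1.** Take $d=3$ and a Hilbert target. For $K=\mathbb R^3_+$, the least exponent is $3/2$ for every $\gamma>0$. For the Lorentz cone, the same is true when $\gamma>1$. At $\gamma=1$, the decay rate of the hyperbola, every exponent above $3/2$ is possible but $3/2$ is not. For $0<\gamma<1$, the possible exponents are exactly those above $(5+1/\gamma)/4$.

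The embedding of [6] is affine. We show next that this property has to be abandoned to reach $\theta_0$.

**Proposition 4.1.** *Every affine $q$-admissible $\theta$-embedding of $\mathscr E_K^\gamma$ satisfies $\theta\ge1+(d-1)/q$, even if the lower estimate in (1.1) is required only for comparable sets. For $\gamma=\infty$, this exponent is attained.*

*Proof.* For $0<\varepsilon<1$, choose $N\ge c\varepsilon^{-m}$ unit vectors $v_j\in P$ at mutual distances at least $2\varepsilon$. Put
$$A_j=(D\cap v_j^\perp)+K,\qquad B_j=\operatorname{conv}\big((D\cap v_j^\perp)\cup\{\varepsilon v_j\}\big)+K.$$
Then $B_j\preceq A_j$, and for $u\in P$,
$$\sigma_{B_j}(u)-\sigma_{A_j}(u)=\big(\varepsilon\langle u,v_j\rangle-|u-\langle u,v_j\rangle v_j|\big)_+.$$
Hence $h(A_j,B_j)=\varepsilon$. This difference is positive only if the angle between $u$ and $v_j$ is less than $\varepsilon$. So at each $u$ at most one of the differences is nonzero.

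Let $y_j=\Phi(A_j)-\Phi(B_j)$. Choose one set from each pair and form their Minkowski average. Form also the average of the sets not chosen. These averages are at distance $\varepsilon/N$, and their images differ by $N^{-1}\sum_j\pm y_j$. Thus $\|\sum_j\pm y_j\|\le C\varepsilon$ for all signs. By (4.1), $\varepsilon^{q\theta-m}\le C\varepsilon^q$. Letting $\varepsilon\downarrow0$ proves the bound.

Attainment follows Vitale's approach [12]. Send $A\in\mathscr E^\infty_K$ to $-\sigma_A\circ\iota$ on each chart, equipped with Lebesgue measure. This map is affine, increasing and Lipschitz. By (2.3), $|\sigma_A\circ\iota-\sigma_B\circ\iota|\ge\varepsilon:=h(A,B)$ at some point $x$ of some chart. By Lemma 2.1, this function is at least $\varepsilon/2$ on $x+c\varepsilon(\Omega-x)$. That subset of $\Omega$ has volume at least $c\varepsilon^m$, which gives the exponent $1+m/q$. □

For Hilbert targets, weakening the Lipschitz requirement does not improve the ratio of the exponents. The proof is the torus argument for metric cotype from [10].

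**Proposition 4.2.** *Suppose that a map $\Phi$ from $\mathscr E_K^\infty$ into a Hilbert space satisfies $c\,h(A,B)^\beta\le\|\Phi(A)-\Phi(B)\|\le C\,h(A,B)^\alpha$, with $\alpha,\beta>0$. Then $\beta/\alpha\ge(d+3)/4$.*

*Proof.* Take the box of Lemma 4.2. Extend $G(a)=\Phi(A_a)$ so that it is even and $2\varepsilon$-periodic in each variable. Let $\widehat G(k)$, $k\in\mathbb Z^N$, be its Fourier coefficients in the complexified space. Let $n(k)$ count the nonzero entries of $k$, and put
$$S=\frac1N\sum_kn(k)\|\widehat G(k)\|^2.$$
For half of the points of the torus, a shift by $\varepsilon$ in a given coordinate moves the corresponding point of the box by at least $\varepsilon/2$. Parseval's identity, averaged over the coordinates, gives $S\ge c\varepsilon^{2\beta}$.

Now let $a$ be uniform on the torus, and let $\xi$ be independent and uniform on $[-\varepsilon/\sqrt N,\varepsilon/\sqrt N]^N$. Write $\operatorname{sinc}x=(\sin x)/x$. Since $|\operatorname{sinc}(\pi l/\sqrt N)|\le1-c/N$ for integers $l\ne0$,
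$$\mathbb E\|G(a+\xi)-G(a)\|^2=2\sum_k\Big(1-\prod_j\operatorname{sinc}\frac{\pi k_j}{\sqrt N}\Big)\|\widehat G(k)\|^2\ge cS.$$
Hence $\varepsilon^\beta\le C(\varepsilon/\sqrt N)^\alpha\le C\varepsilon^{\alpha(1+m/4)}$. Let $\varepsilon\downarrow0$. □

It remains to consider $\gamma=0$. A *uniform embedding* is an injective map which is uniformly continuous together with its inverse. Two sets $I=\{i_1<\dots<i_r\}$ and $J=\{j_1<\dots<j_r\}$ of positive integers *interlace* if $i_1\le j_1\le i_2\le\dots\le i_r\le j_r$, or if this holds with $I$ and $J$ exchanged.

We use the following theorem of Kalton [9]. *Let $G$ be a bounded map from the $r$-element subsets of $\mathbb N$ into a reflexive space, with $\|G(I)-G(J)\|\le\omega$ for all interlacing pairs. For every $\delta>0$ there is an infinite set $\mathbb M\subset\mathbb N$ such that $\|G(I)-G(J)\|\le2\omega+\delta$ for all $r$-element sets $I,J\subset\mathbb M$.*

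**Theorem 4.2.** *The class $\mathscr E_K^0$ embeds uniformly into a reflexive Banach space if and only if $K=\{0\}$. The same holds for every ball of positive radius in $\mathscr C_K(X)$.*

*Proof.* If $K=\{0\}$, every bounded family lies in a multiple of $\mathscr E_K^\infty$, and Theorem 3.1 applies with $q=2$.

Let $K\ne\{0\}$. A ball centered at $A$ contains the rescaled copy $A\oplus\lambda\odot\mathscr E_K^0$ for small $\lambda>0$. It therefore suffices to treat $\mathscr E_K^0$.

Since $P\ne X$ and $d\ge2$, the cone $P$ has a boundary point $v$ of norm one. Let $k\ne0$ be an outer normal to $P$ at $v$. Then $k\in K$, $\langle k,v\rangle=0$, and $\langle k,u\rangle<0$ for $u\in\operatorname{int}P$.

We choose numbers $0=\lambda_1<\lambda_2<\cdots$ and unit vectors $u_n\in\operatorname{int}P$ so that the functions $\varphi_n(u)=\langle v+\lambda_nk,u\rangle_+$ satisfy
$$\varphi_n(u_n)\ge\tfrac12,\qquad\varphi_{n+1}(u_n)=0.$$
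Given $\lambda_n$, it suffices to take $u_n$ close to $v$ and then $\lambda_{n+1}$ large. On $P\cap D$ we have $1\ge\varphi_1\ge\varphi_2\ge\dots\ge0$.

For an $r$-element set $I$, put
$$A_I=\frac1r\sum_{n\in I}[0,v+\lambda_nk]+K.$$
Since $0\in A_I\subset D+K$, this set belongs to $\mathscr E_K^0$. Its support function on $P$ is $r^{-1}\sum_{n\in I}\varphi_n$. If $I$ and $J$ interlace, a telescoping sum gives $h(A_I,A_J)\le1/r$. If $n=\max I<\min J$, evaluation at $u_n$ gives $h(A_I,A_J)\ge1/2$.

Let $\Phi$ be a uniformly continuous map from $\mathscr E_K^0$ into a reflexive space, with modulus of continuity $\omega$. It is bounded, because its domain is bounded and convex. For every $r$, Kalton's theorem provides $I,J$ with
$$h(A_I,A_J)\ge\tfrac12,\qquad\|\Phi(A_I)-\Phi(A_J)\|\le2\omega(1/r)+1/r.$$
The last bound tends to zero, so $\Phi$ has no uniformly continuous inverse. □

### 4.2. Set optimization problems and scalarization

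Let $Z$ be a normed space, let $M\subset Z$, and let $F:Z\rightrightarrows X$ take its values in $\mathscr E_K^\gamma$. A point $\bar z\in M$ is an *$\ell$-minimum* of $F$ on $M$ if $z\in M$ and $F(z)\preceq F(\bar z)$ imply $F(z)=F(\bar z)$. With $q=2$, the next result is a Hilbert space counterpart of [6, Propositions 4.1, 4.2 and 4.5].

**Proposition 4.3.** *Let $\Phi$ be given by Theorem 3.1. The $\ell$-minima of $F$ on $M$ are exactly the Pareto minima of $\Phi\circ F$ on $M$ for the positive cone of $L_q(\mu)$. If $F$ is Lipschitz, so is $\Phi\circ F$. If $F$ is $K$-convex, then $\Phi\circ F$ is convex.*

*Proof.* The first two claims follow from (3.5). The $K$-convexity of $F$ means that
$$F(\lambda z+(1-\lambda)z')\preceq\lambda\odot F(z)\oplus(1-\lambda)\odot F(z').$$
The last claim follows because $\Phi$ is increasing and convex. □

By [6, Remark 4.3], minimizing a strictly increasing functional $U$ of $F(z)$ produces $\ell$-minima. A quantitative form of strict monotonicity is
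$$U(B)-U(A)\ge c\,h(A,B)^\theta\qquad\text{whenever }A\preceq B.\tag{4.4}$$
Under (4.4), if $\bar z$ minimizes $U\circ F$ on $M$ up to an error $\eta$, then every feasible value $F(z)\preceq F(\bar z)$ lies within $(\eta/c)^{1/\theta}$ of $F(\bar z)$.

**Proposition 4.4.** *Let $0<\gamma\le\infty$ and $\theta\ge1$. Consider Lipschitz functionals $U:\mathscr E_K^\gamma\to\mathbb R$ satisfying (4.4).*

*(i) If $K$ is polyhedral or $\gamma>d-2$, one exists if and only if $\theta\ge(d+1)/2$.*

*(ii) If $K$ is the Lorentz cone and $\gamma\le d-2$, one exists if and only if $\theta>\frac d2+\frac{d-2}{2\gamma}$.*

*In both cases $U$ can be chosen convex. An affine $U$ requires $\theta\ge d$.*

*Proof.* For existence, take $U(A)=\int\Phi(A)\,d\mu$, with $\Phi$ from Theorem 3.1 and $q=1$. Conversely, $U$ is an increasing map into the $L_1$ space of a single point, and it satisfies the lower estimate in (1.1) for comparable sets. Hence Lemma 4.1, the proof of Theorem 4.1, and Proposition 4.1 apply with $q=1$. □

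For $K=\{0\}$, the existence of a Lipschitz functional with exponent $(d+1)/2$ already follows from [1, Theorem 1.3].

## 5. Concluding Remarks

On the classes $\mathscr E_K^\gamma$ with $\gamma>0$, the embedding space of [6] can be replaced by a Hilbert space while retaining the order and the transfer of convexity and Lipschitz continuity. We have found the exact metric cost for every cone when $\gamma>d-2$, and for polyhedral and Lorentz cones when $0<\gamma\le d-2$. For other cones in the latter range, our results only place the critical exponent in $[\theta_0,\theta_1]$, and we do not know its value. The positive cone of our target has empty interior, so we make no claim about the transfer of weak minima established in [6, Proposition 4.6].

## References

[1] A. Aitokhuehi, B. Braiman, D. Cutler, T. Darvas, R. Deaton, P. Gupta, J. Horsley, V. Pidaparthy, J. Tang, The Hausdorff distance and metrics on toric singularity types, arXiv:2411.11246, 2024.

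[2] H. Attouch, R.J.-B. Wets, Isometries for the Legendre–Fenchel transform, Trans. Amer. Math. Soc. 296 (1986), 33-60.

[3] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976), 393-398.

[4] D. Dörfler, A. Löhne, Convex sets approximable as the sum of a compact set and a cone, arXiv:2401.09026, 2024.

[5] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227-236.

[6] M. Durea, E.-C. Stamate, An embedding result for a class of epigraphical sets and applications to set optimization, J. Nonlinear Var. Anal. 9 (2025), 907-925.

[7] M. Durea, E.-C. Stamate, Dually cone-boundedness of a set and applications, arXiv:2601.07517, 2026.

[8] F. Gao, J.A. Wellner, Entropy of convex functions on $\mathbb R^d$, Constr. Approx. 46 (2017), 565-592.

[9] N.J. Kalton, Coarse and uniform embeddings into reflexive spaces, Q. J. Math. 58 (2007), 393-414.

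[10] M. Mendel, A. Naor, Metric cotype, Ann. of Math. 168 (2008), 247-298.

[11] H. Rådström, An embedding theorem for spaces of convex sets, Proc. Amer. Math. Soc. 3 (1952), 165-169.

[12] R.A. Vitale, $L_p$ metrics for compact, convex sets, J. Approx. Theory 45 (1985), 280-287.
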